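# Finite-Time Bounded Attitude Tracking of a 3-DOF Helicopter: An Elementary Proof for Bounded or Suitably Sign-Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the stability theorem of X. Wang (arXiv:2107.12924) for a 3-DOF helicopter under adaptive neural finite-time backstepping control. First, the closed loop is written as a stable linear system plus terms of sublinear growth. If the network output is bounded and the differentiator is fast enough, one quadratic Lyapunov function shows that the tracking errors enter, in finite time, a ball that shrinks to zero as the gains grow. Then, the bound on the network output is proved for one admissible design: training exponent $p=0$, a symmetric differentiator and a suitable initial network. This proves the theorem, read as a statement that suitable design parameters exist, without any theorem on differentiator convergence, approximation or finite-time stability. For $0<p<1$, the output bound is proved only on finite horizons with a small learning rate, and it remains a hypothesis on the infinite horizon. Finally, an example shows that the initial network cannot be arbitrary.

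## I. INTRODUCTION

The laboratory 3-DOF helicopter is a common test bed for controllers that combine backstepping with online learning. Such controllers contain filters, compensators and training laws, and a stability proof has to account for the feedback among all of them.

In [1], the helicopter was controlled with a radial basis function neural network (RBFNN) trained by gradient descent. In [2], derivatives of virtual controls were replaced by filter outputs, with auxiliary signals compensating the filter error. Finite-time versions of this design were developed in [3], [4], and differentiators mixing linear and fractional-power terms were studied in [5], [6]. The author of [7] combined such a hybrid finite-time differentiator (HFTD) with an RBFNN trained by fractional-power gradient steps. Theorem 1 of [7] states that, with appropriately designed parameters, the loop is semi-globally uniformly ultimately bounded in finite time and the tracking errors become small. A related observer-based design is analyzed along the same lines in [8].

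The proof in [7], the only one known to us, imports a convergence theorem for the HFTD, the universal approximation theorem and a finite-time Lyapunov lemma. It also asserts, without a derivation, that training eventually leaves a bounded approximation error [7, eq. (16)].

This paper replaces these ingredients by direct estimates. Its main features are the following.

1) Only the linear part of the virtual control is subtracted from the filter state, so no fractional power is ever differentiated. For a bounded network output and a fast HFTD, the analysis reduces to one linear differential inequality (Theorem 1). The output bound is weaker than the assertion [7, eq. (16)].

2) For $p=0$, a symmetric HFTD and a suitable initial network, training moves all weights, centers and widths along a single line segment that it cannot leave. This gives the conclusion of [7, Theorem 1] with no hypothesis on the outcome of training (Theorem 2). We do not obtain such an unconditional infinite-horizon result for $0<p<1$.

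Including filter states in a quadratic Lyapunov function is an idea from dynamic surface control [9] and singular perturbation theory [10]. That asymptotic convergence already gives finite-time entry into a neighborhood is also known; see [11, Sec. 2.2].

Section II fixes the model and proves one lemma. Section III recalls the controller and proves the theorems. Section IV gives three examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm. We write $\operatorname{sig}(v)^p=|v|^p\operatorname{sign}v$, with $\operatorname{sig}(v)^0=\operatorname{sign}v$ and $\operatorname{sign}0=0$.

## II. SYSTEM DESCRIPTION AND PRELIMINARIES

### A. System description

The theorem of [7] concerns the elevation channel

$$\dot x_1=x_2,\qquad \dot x_2=\frac{L_a}{J_\alpha}\bar u_1-\frac{g}{J_\alpha}mL_a\cos x_1+d_1, \tag{1}$$

where $x=(x_1,x_2)$ consists of the elevation angle and its rate, and $L_a,J_\alpha,g,m$ are known positive constants. The angle is to track a reference $x_{1r}$. The assumptions of [7] imply the following two, for some constant $D$.

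*Assumption 1:* The disturbance $d_1=d_1(t,x)$ is continuous and $|d_1|\le D$.

*Assumption 2:* The reference is continuously differentiable and $|x_{1r}|,|\dot x_{1r}|\le D$.

### B. Preliminaries

An RBFNN with weights $w_i$, centers $\mu_i$ and widths $\delta_i$ has the output

$$y=\sum_{i=1}^M w_iq_i,\qquad q_i=\exp\left(-\|x-\mu_i\|^2/\delta_i^2\right). \tag{2}$$

The HFTD with input $v$ is

$$\begin{aligned}\dot s_1&=s_2,\\ \varepsilon^2\dot s_2&=-a_0(s_1-v)-a_1\operatorname{sig}(s_1-v)^{r_1}-b_0\varepsilon s_2-b_1\operatorname{sig}(\varepsilon s_2)^{r_2},\end{aligned} \tag{3}$$

where $\varepsilon,a_0,a_1,b_0,b_1>0$ and $r_1,r_2\in(0,1)$. Its linear part is Hurwitz, so there is a positive definite matrix $P$ with

$$A^TP+PA=-3I,\qquad A=\begin{bmatrix}0&1\\-a_0&-b_0\end{bmatrix}. \tag{4}$$

We call the HFTD *symmetric* if $a_0=b_0=2$, $a_1=b_1$ and $r_1=r_2$. The following lemma is needed only for Theorem 2.

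**Lemma 1:** Let the HFTD be symmetric. For any $L,\theta>0$ there is $\varepsilon_0\in(0,1]$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $t\ge\theta$. Suppose that $v$ is $L$-Lipschitz on $[0,t]$ and $|s_1(0)-v(0)|,|s_2(0)|\le L$. If a constant $\omega\in[-L,L]$ satisfies $|\dot v-\omega|\le\Delta$ almost everywhere on $[t-\theta,t]$, then

$$|s_2(t)-\omega|\le2\Delta+1. \tag{5}$$

*Proof:* Put $\phi=(s_1-v)/\varepsilon$, $\psi=\phi+s_2$ and $H_\omega=(\phi+\omega)^2+\psi^2$. Then

$$\varepsilon\dot\phi=\psi-\phi-\dot v,\qquad \varepsilon\dot\psi=-\psi-\phi-\dot v-N,$$

where $N=a_1\varepsilon^{-1}\left(\operatorname{sig}(\varepsilon\phi)^{r_1}+\operatorname{sig}(\varepsilon s_2)^{r_1}\right)$. Since $\operatorname{sig}(\cdot)^{r_1}$ is odd and increasing, $N\psi\ge0$. Hence

$$\varepsilon\dot H_\omega\le-2H_\omega+2\sqrt{2H_\omega}\,|\dot v-\omega|\le-H_\omega+2(\dot v-\omega)^2. \tag{6}$$

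For $\varepsilon\le1$, the case $\omega=0$ of (6) gives $H_0\le5L^2/\varepsilon^2$ on $[0,t]$. Thus $H_\omega\le2H_0+2L^2\le12L^2/\varepsilon^2$. Integrating (6) over $[t-\theta,t]$ yields

$$(s_2(t)-\omega)^2\le2H_\omega(t)\le4\Delta^2+24L^2\varepsilon^{-2}\exp(-\theta/\varepsilon).$$

The last term is at most $1$ for small $\varepsilon$. ∎

## III. MAIN RESULTS

### A. Control Design

We recall the controller of [7]. Let $(x_{1,c},x_{2,c})$ be the state of an HFTD with input $\alpha_m$, where

$$\begin{gathered}e_1=x_1-x_{1r},\qquad e_2=x_2-x_{1,c},\qquad z_i=e_i-\xi_i,\\ \alpha_m=-k_1e_1+\dot x_{1r}-m_1z_1^h.\end{gathered} \tag{7}$$

The compensation signals and the control are

$$\begin{aligned}\dot\xi_1&=-k_1\xi_1+\xi_2+(x_{1,c}-\alpha_m)-n_1\xi_1^h,\\ \dot\xi_2&=-k_2\xi_2-\xi_1-n_2\xi_2^h,\end{aligned} \tag{8}$$

$$\bar u_1=\frac{J_\alpha}{L_a}\Big(-k_2e_2-e_1+x_{2,c}+\frac{g}{J_\alpha}mL_a\cos x_1-m_2z_2^h-y\Big). \tag{9}$$

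Here $k_i,m_i,n_i>0$, and $h\in(0,1)$ is a ratio of odd integers.

From now on, $(s_1,s_2)$ is the state of a second copy of the HFTD, with input $z_2$. The training error is

$$E=s_2+G,\qquad G=k_2z_2+z_1+m_2z_2^h-n_2\xi_2^h. \tag{10}$$

With $\lambda\in(0,1)$ and $p\in[0,1)$, a training step is

$$\begin{aligned}w_i^+&=w_i+\lambda\operatorname{sig}(Eq_i)^p,\\ \mu_{ij}^+&=\mu_{ij}+\lambda\operatorname{sig}\left(Ew_iq_i(x_j-\mu_{ij})/\delta_i^2\right)^p,\\ \delta_i^+&=\delta_i+\lambda\operatorname{sig}\left(Ew_iq_i\|x-\mu_i\|^2/\delta_i^3\right)^p.\end{aligned} \tag{11}$$

The update instants are not specified in [7]. We take them to be $\tau,2\tau,\dots$, with $\tau>0$ arbitrary.

By the *state* we mean $(x_1,x_2,\xi_1,\xi_2,x_{1,c},x_{2,c},s_1,s_2)$. For nonzero widths, its vector field is continuous between updates, so solutions exist and can be continued while they are bounded. All estimates below hold for every solution.

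### B. Stability Analysis

Define

$$\begin{gathered}X=(e_1,e_2,\xi_1,\xi_2)^T,\qquad \zeta=(x_{1,c}+k_1e_1,\ \varepsilon x_{2,c})^T,\\ V=\tfrac12\|X\|^2+\varepsilon\zeta^TP\zeta.\end{gathered} \tag{12}$$

**Theorem 1 (bounded network output, any $p$):** Consider (1) with the controller (7)–(11) under Assumptions 1 and 2, and let

$$k:=\min\{k_1,k_2\}\ge\tfrac12,\qquad 16\|P\|k_1^2\varepsilon\le1. \tag{13}$$

For every $Y>0$ there is $C>0$, independent of $k_1,k_2,\varepsilon$, the network and the initial state, with the following property. If a solution satisfies $|y|\le Y$ on $[0,t_*)$, where $t_*\le\infty$, then on that interval

$$V(t)\le V(0)\exp(-kt/8)+C/k. \tag{14}$$

In particular,

$$|e_i|,|\xi_i|,|z_i|\le\sqrt{8C/k}\quad\text{for } t\ge T:=\frac8k\ln\Big(1+\frac{kV(0)}{C}\Big). \tag{15}$$

Moreover, the state, $\bar u_1$ and $E$ are bounded. Their bounds depend neither on $t_*$ nor on the network, and are uniform over compact sets of initial states.

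*Proof:* Put $\beta=\dot x_{1r}-m_1z_1^h$ and $\ell=-k_1e_1+e_2+\zeta_1$. Since $x_{1,c}-\alpha_m=\zeta_1-\beta$, the closed loop reads

$$\begin{aligned}
\dot e_1&=-k_1e_1+e_2+\zeta_1-[\dot x_{1r}],\\
\dot e_2&=-k_2e_2-e_1+[d_1-y-m_2z_2^h],\\
\dot\xi_1&=-k_1\xi_1+\xi_2+\zeta_1-[\beta+n_1\xi_1^h],\\
\dot\xi_2&=-k_2\xi_2-\xi_1-[n_2\xi_2^h],\\
\varepsilon\dot\zeta_1&=\zeta_2+\varepsilon k_1\ell-[\varepsilon k_1\dot x_{1r}],\\
\varepsilon\dot\zeta_2&=-a_0\zeta_1-b_0\zeta_2+[a_0\beta-a_1\operatorname{sig}(\zeta_1-\beta)^{r_1}-b_1\operatorname{sig}(\zeta_2)^{r_2}].
\end{aligned} \tag{16}$$

Let $R=\|(X,\zeta)\|$ and $\rho=\max\{h,r_1,r_2\}<1$. By (13), $\varepsilon k_1\|P\|\le1/8$. Hence every bracket is bounded by a constant times $1+R^\rho$, with the constant independent of $k_1,k_2,\varepsilon$. Using (4), we obtain for another such constant $c$

$$\dot V\le-k\|X\|^2-3\|\zeta\|^2+\sqrt2\|X\|\|\zeta\|+2\varepsilon k_1\|P\|\|\zeta\||\ell|+cR(1+R^\rho). \tag{17}$$

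Set $U=\frac k2\|X\|^2+\|\zeta\|^2$, so that $R^2\le4U$ and $kV\le U$. The terms of (17) are estimated as follows.

- The first three sum to at most $-U$, because $\sqrt2\|X\|\|\zeta\|\le\frac14\|X\|^2+2\|\zeta\|^2$.
- The fourth is at most $\frac34U$ by (13), because $\|\zeta\|\le\sqrt U$ and $|\ell|\le\sqrt{k_1^2+2}\,R\le6k_1\sqrt U$.
- Since $\rho<1$, the last is at most $R^2/32+C/8\le(U+C)/8$ for some $C=C(c,\rho)>0$.

Therefore $8\dot V\le-kV+C$, which gives (14). Since $e_i^2,\xi_i^2,z_i^2\le4V$, (15) follows.

Bounds on $X$ and $\zeta$ give bounds on $x$, $x_{1,c}$, $x_{2,c}$, $\bar u_1$ and $G$. As $z_2$ is bounded, $\chi=(s_1,\varepsilon s_2)^T$ satisfies $\varepsilon\dot\chi=A\chi+O(1+\|\chi\|^\rho)$. Thus $\chi^TP\chi$ decreases outside a fixed ball, which bounds $s_1$, $s_2$ and $E$. ∎

The assertion [7, eq. (16)] implies that $y$ is bounded from some time on, and Theorem 1 applies from that time. The argument above therefore replaces the stability analysis of [7]. The next theorem supplies the step that is only asserted there.

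**Theorem 2 (a design with no hypothesis on the network output):** Consider (1) with the controller (7)–(11) under Assumptions 1 and 2. Take $p=0$ and a symmetric HFTD, and fix any $M\ge2$ and any admissible $\lambda,\tau,m_i,n_i,h$. Let $\Omega$ be a compact set of initial states and let $\nu>0$. For all sufficiently large $k_1,k_2$, and then all sufficiently small $\varepsilon$, there is an initial network such that, uniformly over solutions starting in $\Omega$:

1) the solution exists for all $t\ge0$, the state, control and network parameters are bounded, and the widths stay away from zero;

2) $|e_i|,|\xi_i|,|z_i|\le\nu$ after a finite time.

*Proof:* Put $S=\lambda+(2D+5)/M$ and $Y=MS+1$. Take $C$ from Theorem 1 and fix gains with $k\ge\max\{1/2,\,8C/\nu^2\}$. It remains to keep $|y|\le Y$ and to bound the network parameters.

*Step 1: choice of $\varepsilon$.* By (16),

$$\dot z_1=-k_1z_1+z_2-m_1z_1^h+n_1\xi_1^h,\qquad \dot z_2=d_1-y-G. \tag{18}$$

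As long as $|y|\le Y$, (14) bounds $X$ uniformly over $\Omega$ and over all $\varepsilon\le1$ satisfying (13). By (8), (10) and (18), the same is true of $G,\dot z_1,\dot z_2,\dot\xi_2$. Since $G$ is a continuous function of $(z_1,z_2,\xi_2)$, there is $\theta\in(0,\tau]$, independent of $\varepsilon$, such that $G$ varies by at most $1$ in time $\theta$.

Let $L$ exceed the uniform bound on $|G|+D+Y$, as well as all values of $|s_1(0)-z_2(0)|$ and $|s_2(0)|$ on $\Omega$. Fix $\varepsilon\le\varepsilon_0(L,\theta)$ satisfying (13). Theorem 1 gives $B$ such that $|x_1|,|x_2|\le B-1$ as long as $|y|\le Y$. None of these choices depends on the network.

*Step 2: a segment of networks.* Choose numbers $w_i^0$ with $\sum_iw_i^0=0$ and $|w_i^0|>S$, and let $\kappa_i=\operatorname{sign}w_i^0$. Consider the networks

$$w_i=w_i^0+\eta,\qquad \mu_{ij}=B+S+1-\kappa_i\eta,\qquad \delta_i=\delta^0+\kappa_i\eta,\qquad |\eta|\le S. \tag{19}$$

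As $\delta^0\to\infty$, each $q_i$ tends to $1$ uniformly for $|\eta|\le S$ and $x\in[-B,B]^2$. Fix $\delta^0>S$ so large that, on this set,

$$|y-M\eta|\le1,\qquad\text{and hence}\qquad |y|\le Y. \tag{20}$$

On the same set, $\operatorname{sign}w_i=\kappa_i$, $x_j<\mu_{ij}$ and $\delta_i,q_i>0$. For $p=0$, the whole update (11) is therefore

$$\eta^+=\eta+\lambda\operatorname{sign}E. \tag{21}$$

Start the network at $\eta=0$.

*Step 3: training stays on the segment.* Suppose that the network has the form (19) until the update at time $t=l\tau$, and let $\eta$ be its current parameter. While $x\in[-B,B]^2$, (20) holds, which forces $|x_j|\le B-1$. Thus $x$ cannot reach the boundary of the square, the solution exists on $[0,t]$, and (20) holds on $[0,t)$.

Put $\omega=-G(t)-M\eta$, so that $|\omega|\le L$. By (18), (20) and the choice of $\theta$, we have $|\dot z_2-\omega|\le D+2$ on $(t-\theta,t)$. Lemma 1 with $v=z_2$ gives

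$$|E(t)+M\eta|=|s_2(t)-\omega|\le2D+5=M(S-\lambda). \tag{22}$$

If $|\eta|\le S-\lambda$, then $|\eta^+|\le S$ by (21). Otherwise (22) shows that $E(t)$ and $\eta$ have opposite signs, so $|\eta^+|=\big||\eta|-\lambda\big|\le S$.

By induction, (19) and (20) hold for all time. Both conclusions now follow from (19) and Theorem 1. ∎

The accuracy in Theorem 2 comes from the feedback gains. The network (19) acts essentially as an adaptive bias, and no claim is made that it approximates $d_1$ closely.

*Remark 1 (other exponents):* Assume (13). Take any $p\in[0,1)$, any initial network with positive widths and any compact set of initial states. Put $Y=\sum_i(|w_i(0)|+1)$ and $\varrho=\min\{1,\min_i\delta_i(0)/2\}$. While each network parameter is within $\varrho$ of its initial value, $|y|\le Y$. Theorem 1 then bounds $x$ and $E$ independently of $\lambda$, so a step of (11) moves each parameter by at most $c'\lambda$ for some constant $c'$.

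Hence $|y|\le Y$ holds on any prescribed finite horizon if $\lambda$ is small, and for all time if training is stopped there. We have no proof for unending training with $0<p<1$. Such a bound is not automatic for updates that distort the regressor, as the instability of signed-regressor adaptation shows [12].

*Remark 2 (fixed gains):* The radii in [7] also shrink at fixed gains when the filter and approximation errors are small. This feature is easily recovered. Suppose that eventually $|x_{1,c}-\alpha_m|\le\sigma_1$ and $|d_1-y|\le\sigma_2$, and put $\underline m=\min m_i$, $\underline n=\min n_i$. Since $|v_1|^{1+h}+|v_2|^{1+h}\ge\|v\|^{1+h}$ on $\mathbb R^2$, equations (8) and (18) give, wherever the respective norm is nonzero,

$$\begin{aligned}\tfrac{d}{dt}\|\xi\|&\le-k\|\xi\|-\underline n\|\xi\|^h+\sigma_1,\\ \tfrac{d}{dt}\|z\|&\le-k\|z\|-\underline m\|z\|^h+\sigma_2+(n_1+n_2)\|\xi\|^h.\end{aligned}$$

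With $\sigma_3=\sigma_2+(n_1+n_2)\sigma_1/\underline n$, it follows that

$$\limsup_{t\to\infty}\|\xi\|\le\min\Big\{\frac{\sigma_1}{k},\Big(\frac{\sigma_1}{\underline n}\Big)^{1/h}\Big\},\qquad \limsup_{t\to\infty}\|z\|\le\min\Big\{\frac{\sigma_3}{k},\Big(\frac{\sigma_3}{\underline m}\Big)^{1/h}\Big\}.$$

Any larger radii are reached in finite time.

## IV. ILLUSTRATIVE EXAMPLES

*Example 1 (the gain condition):* The simulation in [7] uses $k_1=1$, $k_2=2$, $a_0=5$, $b_0=2$ and $\varepsilon=0.01$. Here

$$P=\begin{bmatrix}5.1&0.3\\0.3&0.9\end{bmatrix},\qquad\|P\|=3+\sqrt{4.5},$$

so $16\|P\|k_1^2\varepsilon<0.83$. Theorem 1 therefore applies as long as the network output is bounded. The proof in [7] needs $m_i>n_i/(1+h)$, which fails for the simulated values $m_i=0.5$, $n_i=1$, $h=0.6$. That simulation has $p=0.6$ and is not covered by Theorem 2.

*Example 2 (the filter error need not be small):* The reference $x_{1r}(t)=\int_0^t\sin(u^2)\,du$ satisfies the assumptions of [7]. If the state and $y$ are bounded, then $x_{1,c}+k_1e_1+m_1z_1^h$ is uniformly continuous in time. The function $\sin(t^2)$, however, passes from $-1$ to $1$ on arbitrarily short intervals. The difference of these two functions is $x_{1,c}-\alpha_m$, so

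$$\limsup_{t\to\infty}|x_{1,c}-\alpha_m|\ge1\quad\text{for every }\varepsilon>0.$$

Thus the filter estimate [7, eq. (9)] can fail under the stated assumptions. Theorems 1 and 2 do not use it and allow this reference.

*Example 3 (the initial network cannot be arbitrary):* Fix any gains and any $p\in[0,1)$. Let $d_1(x)$ equal the output of the initial network, which is smooth and bounded. On $[0,\tau)$ we have $d_1-y=0$, so the state equations do not involve the network. They have linear growth and can be solved backward from a state with $E(\tau)=1$.

Now choose the first neuron with $\delta_1=\lambda$, $\|x(\tau)-\mu_1\|=\lambda$ and $w_1=-\lambda\exp(1)$. The argument of the width update in (11) equals $-1$, so $\delta_1^+=0$ and (2) becomes undefined. Hence [7, Theorem 1] cannot hold for all admissible data, and some restriction on the network is needed.

## V. CONCLUSION

When the network output is bounded and the HFTD is fast enough, finite-time ultimate boundedness of the helicopter controller of [7] follows from one quadratic Lyapunov function, because all fractional-power terms grow sublinearly. For $p=0$, a symmetric HFTD and a suitable initial network, training reduces to a scalar recursion that stays in an interval. With large gains, this yields bounded signals and any prescribed tracking accuracy in finite time, under the original assumptions on the disturbance and reference. Whether some design keeps the network output bounded under unending training with $0<p<1$ is left open.
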